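# Reading Pros and Cons Together Squares the Error Exponent of Class-wise Rationalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-wise adversarial rationalization (CAR) extracts two rationales from every text, one for each class, but none of its players reads both. We ask how much a single discriminator would gain by doing so. We work in the bag-of-words model of the CAR analysis, with rationales of at most $k$ words and word frequencies that differ between the classes by a factor of at most $\rho$. A CAR discriminator has error exponent at most $a=k\log_2\rho$, and this is essentially attained. No rule that scores the two rationales separately and weighs the scores can exceed $a$ either. A discriminator that reads them jointly does far better. Its optimal exponent is $(1/4+o(1))a^2$ when $\log\rho\gg\log 2k$, and it lies between the orders $k^2$ and $k^2\log k$ when $\rho$ is fixed. The upper bounds hold for every vocabulary size and all randomized strategies. As a consequence, on texts of length about $n$, rationales of slightly more than $\sqrt n$ words can match the exponent of a CAR discriminator with no sparsity constraint.

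## 1 Introduction

A rationale is a short excerpt that is meant to justify a label. Whoever picks the excerpt has a conclusion in mind, so it deserves trust only if texts of the other class rarely contain an equally convincing one. *Class-wise Adversarial Rationalization* (CAR), introduced by Chang, Zhang, Yu and Jaakkola [1], turns this test into a game. For each class, a factual generator quotes from texts of that class, a counterfactual generator imitates it using texts of the other class, and a discriminator tries to tell them apart.

The motivating picture in [1] is a reader who weighs the pros of a review against its cons. No player in CAR does this. The six players form two groups, and each discriminator sees only the rationale for its own class. Our question is the following: *how much more reliable can a discriminator be if it reads the pros and the cons of the same text together?*

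There are two reasons to expect little. The words are independent given the label, so their evidence is additive. Also, neither generator sees the other's output, so neither can reply to it. We show that this expectation is correct for every discriminator that weighs separate scores, and wrong in general. A generator that reads the whole text knows every excerpt that its opponent could show, and it can choose one excerpt that answers all of them in advance.

This squares the error exponent. Our main technical result is that no strategy does essentially better than the square, and we determine the leading constant when individual words are strongly informative.

## 2 Related Work

Two lines of research study decisions based on selected evidence. In the first, the judge hears one side. It includes selective rationalization [2], CAR [1], Merlin-Arthur classifiers [3] and strategically selected samples [4]. The rate of $\log\rho$ bits of soundness per revealed item is known from approximate lower bound arguments [5]. We therefore regard our one-sided bounds as a known baseline, and prove them only for completeness.

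In the second line, the judge hears both sides, as in AI debate [6]. Glazer and Rubinstein [7] compare one-speaker, simultaneous and sequential debates in an example with five facts, and find that optimal rules need not rank arguments consistently. Kovařík and Carey [8] analyze independent evidence with a judge who adds log-likelihood ratios. The closest work in spirit is by Arnesen, Rein and Michael [9]. Their single, ensembled and double consultancy are empirical counterparts of our three discriminator classes. They measure increasing accuracy across the three, although a preliminary ablation in [10] finds no gain from a second consultant. Complexity-theoretic debates [11, 12] let the judge inspect the input, which our discriminator cannot do. We know of no earlier determination of how much joint reading can gain.

Our proofs borrow from the study of tournaments. The construction adapts Erdős's random tournaments without small dominating sets [13]. Domination by halving is classical, and Cai [14] applies it to simultaneous provers. For ordinary tournaments on $2^\ell$ vertices, Ben Daniel [15] recently obtained estimates of the form $2^{-\ell^2/4}$ for the probability that a small random set dominates. The constant $1/4$, as a fact about tournaments, should be credited to that work. We need a bipartite version and prove it directly, using a fixed point in the style of quantal response equilibria [16]. Our reduction from rationales to tournaments was suggested by the blocking arguments for Levine's hat problem [17].

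## 3 Joint Class-wise Rationalization

We identify a text with the set of its words. Throughout, $\log$ has base 2, $H$ is entropy and $[N]=\{1,\dots,N\}$.

### 3.1 Problem Formulation

The label $Y$ is uniform on $\{0,1\}$ and the text is a random set $X\subseteq[N]$. As in [1, section 3.3], words occur independently given $Y$. Word $i$ has probability $p_i$ in class 0 and $q_i$ in class 1. For $\rho>1$, the model is *$\rho$-bounded* if $p_i\le\rho q_i$ and $q_i\le\rho p_i$ for all $i$. We discard words that never occur.

Our basic example is the *two-level model* with parameters $n$ and $0<q<p\le1$. Its vocabulary consists of two disjoint sets $\mathcal A_0,\mathcal A_1$ of $n$ words each. A word of $\mathcal A_t$ has probability $p$ in class $t$ and $q$ in the other class. This model is $\rho$-bounded with $\rho=p/q$.

A *generator* is a randomized map that sends each text to a subset of at most $k$ of its words. This differs from the analysis in [1] in two respects. The selection may depend on the whole text, as it does in the implementation of CAR. The length is also capped on every text, whereas [1] bounds its mean.

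### 3.2 The Joint Framework

**Generators:** We keep the four generators of CAR, with independent private randomness. They produce the pair

$$
(Z_0,Z_1)=\begin{cases}\big(g_0^f(X),\,g_1^c(X)\big)&\text{if }Y=0,\\ \big(g_0^c(X),\,g_1^f(X)\big)&\text{if }Y=1.\end{cases}\tag{1}
$$

We call $Z_0$ the *pro* and $Z_1$ the *con*. Exactly one of them is factual.

**Discriminator:** A discriminator answers "class 0" with probability $d(z_0,z_1)$. We compare three nested classes.

- A *one-sided* discriminator depends on only one of its arguments. These are the discriminators of CAR.
- A *weighing* discriminator has the form $\phi(\psi_0(z_0),\psi_1(z_1))$. The scores $\psi_0,\psi_1$ are arbitrary real functions, and $\phi$ is nondecreasing in its first argument and nonincreasing in its second. Examples are comparing the outputs of the two CAR discriminators and adding the two rationales' naive Bayes weights.
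- A *joint* discriminator is unrestricted.

**Objective:** The total error, and the error exponent of a class $\mathcal D$, are

$$
\varepsilon=\mathbb E[1-d\mid Y=0]+\mathbb E[d\mid Y=1],\qquad 
E_{\mathcal D}=-\log\ \inf_{d\in\mathcal D,\;g_0^f,\,g_1^f}\ \sup_{g_0^c,\,g_1^c}\ \varepsilon .\tag{2}
$$

Thus $E_{\rm one}\le E_{\rm weigh}\le E_{\rm joint}$.

The error is affine in $d$ and affine in the pair $(g_0^c,g_1^c)$. By the minimax theorem, the one-sided and joint exponents are therefore unchanged if the discriminator moves last, as it does in [1]. The cross-entropy loss used in [1] has the same exponent to first order. Indeed, for fixed generators, its minimum lies between the minimum error $\varepsilon$ and the binary entropy of $\varepsilon/2$.

### 3.3 Why Does It Help?

Consider the two-level model with $p=1$, $q=1/2$ and $n\ge k^3$. Choose $k^2$ disjoint phrases of $k$ words in $\mathcal A_0$. Give each phrase its own *rebuttal word* in $\mathcal A_1$. The discriminator answers "class 0" exactly when the pro is one of the phrases and the con does not contain that phrase's rebuttal word.

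**The strategy for the factual pro:** A class-0 text contains every phrase. The generator shows one whose rebuttal word is absent from the text. This is possible unless all $k^2$ rebuttal words occur, which has probability $2^{-k^2}$.

**The strategy for the factual con:** A class-1 text contains every rebuttal word. The generator finds all phrases present in the text and shows their rebuttal words. This is possible unless more than $k$ phrases occur, which has probability at most $(k^22^{-k})^{k+1}$.

The exponent is at least $(1-o(1))k^2$. To fool a one-sided discriminator, the counterfactual generator needs one lucky phrase, which costs about $k$ bits. Here it needs $k+1$ lucky phrases at once, although it shows only one.

### 3.4 Error Exponent Analysis

The following theorem shows that this gain is general, and that it is essentially the largest possible.

**Theorem 1.** *Let $k\ge1$, $\rho>1$ and $a=k\log\rho$.*

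**(1)** *In every $\rho$-bounded model, $E_{\rm weigh}\le a$. In every two-level model with $p/q=\rho$ and $n$ sufficiently large, $E_{\rm one}\ge a-\log(a+2)$.*

**(2)** *In every two-level model with $p/q=\rho$ and $n$ sufficiently large,*

$$
E_{\rm joint}\ \ge\ \tfrac14a^2-a\log(2a)-3.\tag{3}
$$

**(3)** *In every $\rho$-bounded model, whatever the vocabulary size,*

$$
E_{\rm joint}\ \le\ \min\Big\{\tfrac14\big(a+40k\log(k+a+2)\big)^2,\ \ 45\,k^2\log(2\rho)\log(2k\rho)\Big\}.\tag{4}
$$

The proof is in appendix A.1. Two regimes of the two-level model, with $n$ large, explain the bounds. First, suppose that $\log\rho/\log(2k)\to\infty$, which includes any fixed $k$ with $\rho\to\infty$. The bounds then match:

$$
E_{\rm weigh}=(1+o(1))\,E_{\rm one},\qquad E_{\rm joint}=\big(\tfrac14+o(1)\big)\,E_{\rm one}^2.\tag{5}
$$

Second, fix $\rho$ and let $k\to\infty$. Then $E_{\rm one}$ and $E_{\rm weigh}$ are both asymptotic to $k\log\rho$, while $E_{\rm joint}$ is $\Omega(k^2)$ and $O(k^2\log k)$.

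The difficulty in part (3) is the absence of $N$. There are about $N^k$ rationales, and a generator may use frequent neutral words to send arbitrary messages about the text. Counting rationales therefore gives no uniform bound. We instead hash the words into a number of types that depends only on $k$ and $\rho$. The counterfactual generators can then imitate factual rationales using only their types.

### 3.5 The Necessity of Cycles

The gain has a cost for interpretation: a rationale no longer has a strength of its own. For a deterministic discriminator, say that $z_0$ beats $z_1$ if $d(z_0,z_1)=1$, and that $z_1$ beats $z_0$ otherwise. If $d$ guarantees $\varepsilon<2^{-a}$ in a $\rho$-bounded model, then there must be rationales with

$$
z_0\text{ beats }z_1,\quad z_1\text{ beats }z_0',\quad z_0'\text{ beats }z_1',\quad z_1'\text{ beats }z_0.
$$

To see this, suppose there is no such cycle. The sets of cons beaten by the various pros are then nested. Let $\psi_0(z_0)$ be the number of cons that $z_0$ beats. Let $\psi_1(z_1)$ be the least score of a pro that beats $z_1$, or a number above all scores if there is none. Then $d=\mathbb 1[\psi_0\ge\psi_1]$ is a weighing discriminator, contrary to theorem 1(1).

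## 4 Strategy Design

We now describe the strategies behind equation (3). Unlike those in section 3.3, they do not require any word to be certain to occur.

**Codebook:** Draw $L$ pro phrases and $L$ con phrases independently. Each is the set of $k$ words sampled uniformly with replacement, from $\mathcal A_0$ and $\mathcal A_1$ respectively. Phrases are distinguished by their indices, even if they coincide as sets. For each pair of a pro phrase and a con phrase, an independent fair coin decides which beats the other. The codebook is public.

**Discriminator:** Answer "class 0" exactly when some pro phrase contained in $z_0$ beats every con phrase contained in $z_1$.

**Generators:** Call a phrase *decisive* for a text if it lies in the text and beats every opposing phrase that lies in the text. Each factual generator outputs a decisive phrase of its side if one exists, and the empty set otherwise. A side that shows a decisive phrase wins against every subset of the text, of any length.

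**Inference:** These generators do not use the label. Both can be run on an unlabeled text, as in the inference procedure of CAR.

## 5 Comparison on Long Texts

We next ask how long the rationales must be on texts of a given size. Fix $0<q<p<1$. Let $D$ denote the KL divergence between Bernoulli distributions. Let $\theta\in(q,p)$ solve $D(\theta\|p)=D(\theta\|q)$. The common value $\Gamma$ is the Chernoff information.

**Theorem 2.** *In the two-level model, as $n\to\infty$ with $k=k(n)$:*

**(1)** *For every $k$, $E_{\rm one}\le n\Gamma+o(n)$, with equality when $k\ge n$.*

**(2)** *If $k/\sqrt n\to\infty$ and $k=o(n)$, then $E_{\rm joint}=n\Gamma+o(n)$, whereas $E_{\rm weigh}=o(n)$.*

**(3)** *If $k=o\big(\sqrt{n/\log n}\big)$, then $E_{\rm joint}=o(n)$.*

The proof is in appendix A.2. Near $k=\sqrt n$, the joint exponent rises from negligible to that of a CAR discriminator with unlimited rationales. To first order, it then stays at that value for all sublinear $k$.

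## 6 Conclusion

Weighing pros against cons cannot break the bound $k\log\rho$ that limits a single CAR discriminator. Reading them together squares it, and the square is essentially optimal.

The results have limits. For fixed $\rho$, a factor of order $\log k$ remains between our bounds. The upper bounds use both the independence of the words and the cap on every rationale. The gain is asymptotic, since the right side of equation (3) exceeds $a$ only from about $a=28$. Finally, the codebook of section 4 has exponential size, and we do not claim that training would find it.

## A Proofs

### A.1 Proof of Theorem 1

We restate and prove the three parts in turn.

**Theorem 1.1. (Restating theorem 1 part (1))** *Every $\rho$-bounded model has $E_{\rm weigh}\le a$. A two-level model with $p/q=\rho$ and $n$ large has $E_{\rm one}\ge a-\log(a+2)$.*

*Proof.* Fix a weighing discriminator. Let $\Psi_t(x)$ be the largest value of $\psi_t$ on subsets of $x$ with at most $k$ words. Let $g_t^c$ output a maximizer.

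Let $W$ contain each word $i$ independently with probability $\max(p_i,q_i)$. A text of either class can be sampled by keeping the words of $W$ independently, each with a probability of at least $1/\rho$. Put $\phi_W=\phi(\Psi_0(W),\Psi_1(W))$.

Suppose $Y=1$ and condition on $W$. With probability at least $\rho^{-k}$, a fixed maximizer of $\psi_0$ in $W$ is kept, and then $\psi_0(Z_0)=\Psi_0(W)$. We always have $\psi_1(Z_1)\le\Psi_1(W)$. Hence $\mathbb E[d\mid Y=1]\ge2^{-a}\,\mathbb E[\phi_W]$. Symmetrically, $\mathbb E[1-d\mid Y=0]\ge2^{-a}\,\mathbb E[1-\phi_W]$. Adding the two gives $\varepsilon\ge2^{-a}$.

For the second claim we use the standard tribes construction. Take $L=\lceil p^{-k}k\ln\rho\rceil$ disjoint $k$-word phrases in $\mathcal A_0$. The discriminator answers "class 0" exactly when $z_0$ is one of them, and $g_0^f$ shows one whenever it can. Since $q^k\le\rho^{-k}$,

$$
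\varepsilon\le(1-p^k)^L+Lq^k\le(2+k\ln\rho)\rho^{-k}\le(a+2)2^{-a}.\qquad\square
$$

Part (2) and theorem 2 both use the following analysis of section 4.

**Lemma 1.1. (Error of the random codebook)** *In a two-level model, fix $0<q'<p'\le1$ and put*

$$
b=k\log(p'/q'),\qquad\delta(b)=2^{\,1-b^2/4+b\log(2b)}.
$$

*Call a text $x$ $t$-typical if $|x\cap\mathcal A_t|\ge p'n$ and $|x\cap\mathcal A_{1-t}|\le q'n$. Let $\eta_t$ be the probability that a class-$t$ text is not $t$-typical. Then some codebook guarantees $\varepsilon\le2\delta(b)+\eta_0+\eta_1$.*

*Proof.* If $b<1$ or $4b^22^{-b/2}>1$, then $\delta(b)\ge1$ and there is nothing to prove. Otherwise put $j=\lceil b/2\rceil$ and $L=\lceil b^22^j(p')^{-k}\rceil$. Fix a $t$-typical text $x$ and draw the codebook.

The phrases of side $1-t$ lie in $x$ independently, each with probability at most $(q')^k$. The probability that at least $j$ of them do is at most

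$$
\big(L(q')^k\big)^j\le\big(4b^22^{-b/2}\big)^{b/2}=\delta(b)/2.
$$

Condition on these phrases, and suppose that fewer than $j$ lie in $x$. The phrases of side $t$ are then decisive independently, each with probability at least $(p')^k2^{-j}$. The probability that none is decisive is at most $e^{-b^2}\le\delta(b)/2$.

The discriminator can err on a class-$t$ text only if side $t$ has no decisive phrase. Averaged over the codebook and the text, this has probability at most $\delta(b)+\eta_t$. Sum over $t$ and choose a codebook that is no worse than average. $\square$

**Theorem 1.2. (Restating theorem 1 part (2))** *A two-level model with $p/q=\rho$ and $n$ large satisfies equation (3).*

*Proof.* Choose $q<q'<p'<p$ with $b$ so close to $a$ that $\delta(b)<2\delta(a)$. By the law of large numbers, $\eta_0,\eta_1\to0$ as $n\to\infty$. Lemma 1.1 then gives $\varepsilon\le4\delta(a)$ for large $n$, which is equation (3). $\square$

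Part (3) needs two lemmas. A *bipartite tournament* has two sides of vertices, and for each pair from opposite sides exactly one beats the other. A set of vertices on one side is *dominating* if every vertex on the other side is beaten by at least one of its members.

**Lemma 1.2. (Removing the vocabulary)** *Let $m\ge1$ be an integer and $M=\lceil\rho km\rceil$. Let $\sigma$ be a uniformly random subset of $[M]$ of size $km$, and let $\sigma^k$ be the set of $k$-tuples with entries in $\sigma$. Suppose that every bipartite tournament between two copies of $[M]^k$ has a side on which $\sigma^k$ is dominating with probability at least $\pi$. Then in every $\rho$-bounded model, for any factual generators, there are counterfactual generators against which every discriminator has $\varepsilon\ge\pi M^{-2k}$.*

*Proof.* **Step 1: a coupling.** Make three independent draws for each word $i$, independently across words.

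- Put $i$ in a set $W$ with probability $\max(p_i,q_i)$.
- Give $i$ a uniform *type* $h(i)\in[M]$.
- Declare $i$ *protected* with probability $\gamma_i$, where

$$
\gamma_i+(1-\gamma_i)\frac{km}{M}=\frac{\min(p_i,q_i)}{\max(p_i,q_i)}.
$$

Such a $\gamma_i\in[0,1]$ exists because $km/M\le1/\rho$. For subsets $\sigma,\tau\subseteq[M]$ of size $km$, define

$$
\begin{aligned}
X^0(\sigma)&=\{i\in W:\ p_i\ge q_i,\text{ or }i\text{ is protected, or }h(i)\in\sigma\},\\
X^1(\tau)&=\{i\in W:\ q_i\ge p_i,\text{ or }i\text{ is protected, or }h(i)\in\tau\}.
\end{aligned}
$$

For every fixed $\sigma$ and $\tau$, these have the laws of a class-0 and a class-1 text. We generate the texts in this way, with $\sigma$ and $\tau$ uniform and independent of the draws above.

Let $R$ consist of $W$, the types, the protected set and the random seeds of both factual generators. Given $R$, the rationales

$$
z_0(\sigma)=g_0^f(X^0(\sigma)),\qquad z_1(\tau)=g_1^f(X^1(\tau))
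$$

are deterministic functions of $\sigma$ and $\tau$, and both are subsets of $W$. Let $c_0(\sigma),c_1(\tau)\in[M]^k$ list the types of their words in vocabulary order, padded with 1s. For $u,v\in[M]^k$, put

$$
\mathcal S_{uv}=\{\sigma:\ c_0(\sigma)=u,\ v\in\sigma^k\},\qquad
\mathcal T_{uv}=\{\tau:\ c_1(\tau)=v,\ u\in\tau^k\}.
$$

Let $F_{uv}$ and $G_{uv}$ be the fractions of all $km$-subsets that lie in $\mathcal S_{uv}$ and $\mathcal T_{uv}$ respectively.

**Step 2: the counterfactual generators.** On the text $X^0(\sigma)$, the generator $g_1^c$ draws $(u,v)$ uniformly from $[M]^k\times[M]^k$. If $v\in\sigma^k$ and $\mathcal T_{uv}\ne\emptyset$, it draws $\tau$ uniformly from $\mathcal T_{uv}$ and outputs $z_1(\tau)$. Otherwise it outputs $\emptyset$. The output is legal, because its words lie in $W$ and have types in $\sigma$, so they lie in $X^0(\sigma)$.

This procedure does not use the seed of $g_0^f$, and it can be run from the text alone. The generator samples $\sigma$, $W$, the types and the protected set from their conditional law given the text, and draws a fresh seed for $g_1^f$. Together with the true seed of $g_0^f$, these have exactly the joint law of step 1.

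Define $g_0^c$ symmetrically. On $X^1(\tau)$ it draws $(u,v)$ uniformly. If $u\in\tau^k$ and $\mathcal S_{uv}\neq\emptyset$, it outputs $z_0(\sigma)$ for a uniform $\sigma\in\mathcal S_{uv}$. Otherwise it outputs $\emptyset$.

**Step 3: the overlap.** Condition on $R$, which has the same law in both classes. Consider an outcome $(u,v,\sigma,\tau)$ with $\sigma\in\mathcal S_{uv}$ and $\tau\in\mathcal T_{uv}$. Its probabilities in class 0 and class 1 are

$$
\frac{M^{-2k}F_{uv}}{|\mathcal S_{uv}||\mathcal T_{uv}|}
\qquad\text{and}\qquad
\frac{M^{-2k}G_{uv}}{|\mathcal S_{uv}||\mathcal T_{uv}|}.
$$

In both classes the discriminator receives $(z_0(\sigma),z_1(\tau))$. The outcome therefore contributes at least the smaller of the two probabilities to $\varepsilon$. Summing over outcomes,

$$
\varepsilon\ \ge\ M^{-2k}\,\mathbb E_R\sum_{u,v}\min(F_{uv},G_{uv}).\tag{6}
$$

**Step 4: a tournament.** Given $R$, let $v$ beat $u$ if $F_{uv}\le G_{uv}$, and let $u$ beat $v$ otherwise. The sum in equation (6) equals

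$$
\sum_{v\text{ beats }u}F_{uv}+\sum_{u\text{ beats }v}G_{uv}.
$$

If $\sigma^k$ is dominating on the side of the $v$'s, then some $v\in\sigma^k$ beats $u=c_0(\sigma)$, and $\sigma\in\mathcal S_{uv}$ for this pair. The first sum is therefore at least the probability that $\sigma^k$ is dominating on that side. Likewise, the second sum is at least the probability that $\tau^k$ is dominating on the side of the $u$'s. One of these is at least $\pi$. $\square$

**Lemma 1.3. (Dominating sets)** *Consider a bipartite tournament with $2^\ell$ vertices on each side, where $\ell$ need not be an integer. Let $m\ge2$ be an integer.*

*(i) If $m>\ell$, one side has a dominating set of at most $m$ vertices.*

*(ii) If $2\sqrt m\ge\ell+1+\log m$, then on one side, $m$ independent uniform vertices form a dominating set with a probability $P$ that satisfies*

$$
\log(1/P)\le\frac{m}{m-1}(m+\ell+1).
$$

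*Proof.* (i) By the minimax theorem, one side has a distribution that beats each opposing vertex with probability at least $1/2$. After $m$ samples from it, the expected number of unbeaten opposing vertices is at most $2^{\ell-m}<1$.

(ii) If a single vertex is dominating, then $P\ge2^{-\ell}$ and we are done. So assume that every vertex is beaten by some vertex.

For a distribution $\mu$ on one side and a vertex $x$ on the other, let $w(x,\mu)$ be the $\mu$-mass of the vertices that $x$ beats. Define

$$
\kappa(\mu)=\ell+1-H(\mu)\in[1,\ell+1],\qquad S(\mu)=\sum_x w(x,\mu)^{m/\kappa(\mu)}.
$$

Our assumption gives $S(\mu)>0$. We claim that $S(\mu)\le1/m$ for some distribution $\mu$ on some side.

The map that sends $\mu$ to the distribution $w(\cdot,\mu)^{m/\kappa(\mu)}/S(\mu)$ on the opposite side is continuous. By Brouwer's theorem, there are distributions $\mu_0,\mu_1$ on the two sides that are sent to each other. Writing $\kappa_t=\kappa(\mu_t)$, this means

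$$
\mu_t(x)=w(x,\mu_{1-t})^{m/\kappa_{1-t}}\big/S(\mu_{1-t}),\qquad t=0,1.\tag{7}
$$

Let $\beta_t=\sum_x\mu_t(x)w(x,\mu_{1-t})>0$. This is the probability that side $t$ wins when both sides sample independently, so $\beta_0+\beta_1=1$. Take logarithms in equation (7), average over $x\sim\mu_t$ and apply Jensen's inequality:

$$
\log S(\mu_{1-t})\le H(\mu_t)+\frac{m}{\kappa_{1-t}}\log\beta_t .
$$

Suppose that $S(\mu_0)$ and $S(\mu_1)$ both exceed $1/m$, and put $A=\ell+1+\log m$. Then $m\log(1/\beta_t)<\kappa_{1-t}(A-\kappa_t)$ for both $t$. By the Cauchy–Schwarz inequality,

$$
\sqrt m\Big(\sqrt{\log(1/\beta_0)}+\sqrt{\log(1/\beta_1)}\Big)
<\sqrt{\kappa_1}\sqrt{A-\kappa_0}+\sqrt{A-\kappa_1}\sqrt{\kappa_0}\le A\le2\sqrt m .
$$

Hence there is $y\in[-1,1]$ with $\beta_0>2^{-(1+y)^2}$ and $\beta_1>2^{-(1-y)^2}$. Adding these gives

$$
1>2^{-y^2}\cosh(2y\ln2).\tag{8}
$$

The function $s\mapsto\ln\cosh(2\sqrt s\ln2)$ is concave on $[0,1]$, because $\tanh(x)/x$ decreases for $x>0$. It equals $0$ at $s=0$ and $\ln(17/8)>\ln2$ at $s=1$. It is therefore at least $s\ln2$, which contradicts equation (8) at $s=y^2$. This proves the claim.

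Take $\mu$ with $S(\mu)\le1/m$, and let $r=\lceil m/\kappa(\mu)\rceil\le m$. Then $r$ independent samples from $\mu$ fail to dominate with probability at most $\sum_xw(x,\mu)^r\le1/m$. Their KL divergence from $r$ uniform samples is $r(\kappa(\mu)-1)\le m+\ell$. Let $P_r\le P$ be the probability that $r$ uniform samples dominate. The data processing inequality, applied to the event of domination, gives

$$
m+\ell\ \ge\ (1-1/m)\log(1/P_r)-1 .
$$

Rearranging proves (ii). $\square$

**Theorem 1.3. (Restating theorem 1 part (3))** *Every $\rho$-bounded model satisfies equation (4).*

*Proof.* For an integer $m$ chosen below, put $M=\lceil\rho km\rceil\le2\rho km$ and $\ell=k\log M$. Lemma 1.2 gives

$$
E_{\rm joint}\le2\ell+\log(1/\pi).\tag{9}
$$

**First bound.** Let $\Lambda=k+a+2\ge3$ and $m=\lceil\frac14(a+32k\log\Lambda)^2\rceil$. Then $9\le m\le(64\Lambda^2)^2$, so $2km\le2^{13}\Lambda^5$. It follows that

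$$
\ell+1+\log m\le a+2k\log(2km)\le a+2k(13+5\log\Lambda)\le a+32k\log\Lambda\le2\sqrt m .
$$

Thus lemma 1.3(ii) applies.

Draw $m$ independent uniform tuples from $[M]^k$. Extend the set of their entries uniformly at random to a set $\sigma$ of size $km$. By symmetry $\sigma$ is uniform, and $\sigma^k$ contains all $m$ tuples. Using $\ell+1\le2\sqrt m$ and $m\ge9$, we may therefore take

$$
\log(1/\pi)=\frac m{m-1}(m+\ell+1)\le m+2\sqrt m+2 .
$$

Equation (9) now gives

$$
E_{\rm joint}\le m+6\sqrt m\le(\sqrt m+3)^2\le\tfrac14(a+32k\log\Lambda+8)^2\le\tfrac14(a+40k\log\Lambda)^2.
$$

**Second bound.** Let $\lambda=\log(2k\rho)>1$ and $m=\lceil8k\lambda\rceil\le9k\lambda$. Then $\log m\le5\lambda$, so $\ell\le k\lambda+k\log m<m$. By lemma 1.3(i), one side has a dominating set of at most $m$ tuples. Their entries lie in some set of size $km$. We may therefore take

$$
\pi=\binom M{km}^{-1}\ge(2e\rho)^{-km}.
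$$

Equation (9) gives

$$
E_{\rm joint}\le2m+km\log(2e\rho)\le5km\log(2\rho)\le45k^2\lambda\log(2\rho).\qquad\square
$$

### A.2 Proof of Theorem 2

**Upper bounds.** Let $\omega_n$ be one minus the total variation distance between $\mathrm{Bernoulli}(p)^{\otimes n}$ and $\mathrm{Bernoulli}(q)^{\otimes n}$. Chernoff's theorem [18, section 11.9] states that $\omega_n=2^{-n\Gamma+o(n)}$.

Couple a class-0 text $X^0$ and a class-1 text $X^1$ as follows. On $\mathcal A_0$, use a maximal coupling, so that they agree there with probability $\omega_n$. Independently, on $\mathcal A_1$, obtain $X^0$ by keeping each word of $X^1$ with probability $1/\rho$. Let $V_t=g_t^f(X^t)$.

Each counterfactual generator samples the other text from this coupling, conditionally on its own text. It runs the factual generator of its side on the sampled text. It outputs the result if that lies in its own text, and $\emptyset$ otherwise.

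If the texts agree on $\mathcal A_0$, then $V_0\subseteq X^0\subseteq X^1$, so the pro is $V_0$ in both classes. A discriminator that reads only the pro therefore has $\varepsilon\ge\omega_n$. By the symmetry of the model, the same bound holds for one that reads only the con. Thus $E_{\rm one}\le n\Gamma+o(n)$.

The coins that thin $\mathcal A_1$ are independent of $V_1$ and of the coupling on $\mathcal A_0$. So with probability at least $\omega_n\rho^{-k}$, the texts agree on $\mathcal A_0$ and also $V_1\subseteq X^0$. On this event the discriminator receives $(V_0,V_1)$ in both classes. Hence

$$
E_{\rm joint}\le n\Gamma+k\log\rho+o(n),
$$

which is the upper bound in part (2).

The statement $E_{\rm weigh}=o(n)$ follows from theorem 1(1). Part (3) follows from the second bound in equation (4).

**Lower bounds.** If $k\ge n$, let $g_0^f$ show $X\cap\mathcal A_0$, and answer "class 0" exactly when $|z_0\cap\mathcal A_0|\ge\theta n$. The Chernoff bound gives $\varepsilon\le2\cdot2^{-n\Gamma}$. This completes part (1).

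For part (2), fix a small $\xi>0$ and apply lemma 1.1 with $p'=\theta+\xi$ and $q'=\theta-\xi$. The Chernoff bound gives

$$
\eta_t\le2^{-nD(\theta+\xi\|p)}+2^{-nD(\theta-\xi\|q)}.
$$

Here $b$ is a fixed positive multiple of $k$, and $k^2/n\to\infty$. So $\delta(b)$ decays faster than every exponential in $n$, and

$$
\liminf_{n\to\infty}\frac{E_{\rm joint}}n\ \ge\ \min\{D(\theta+\xi\|p),\,D(\theta-\xi\|q)\}.
$$

Letting $\xi\to0$ gives $E_{\rm joint}\ge n\Gamma-o(n)$. $\square$
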